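# A short proof of two linear-algebraic criteria for conditional independence inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short common proof of two sufficient conditions for implications among conditional independence statements, due to Tanaka, Studený, Takemura and Sei. Both concern distributions on finite sample spaces. The first requires a strictly positive density, while the second allows zeros under stronger assumptions on the imsets involved. The original proofs construct a factorization of a marginal density and treat its zeros by an inductive descent. We replace each of these steps by a scalar product with one explicit set function.

**2000 Mathematics Subject Classifications:** 60A99, 68T15

**Key Words and Phrases:** Conditional independence inference, Imsets

## 1. Introduction

This note concerns the *conditional independence* (CI) implication problem, which asks whether every distribution satisfying a given list of CI statements satisfies one more. For discrete distributions, the valid implications have no finite axiomatization (Studený [10]) and the problem is undecidable (Li [7], Kühne and Yashfe [6]). One therefore looks for sufficient conditions that are easy to test. The imsets of Studený [9] give such a condition, which Bouckaert et al. [2] tested by linear programming.

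Tanaka, Studený, Takemura and Sei [11] found two further conditions. Their Theorem 1 applies to strictly positive densities and covers implications noted by Spohn [8]. Their Theorem 2 applies to all densities on finite sample spaces and yields some implications that the method of [2] does not. The only proofs of these theorems known to us are those in [11], which rest on the factorization characterization of CI.

We prove both theorems in full, directly from the definition of CI. The difference between the two sides of the desired CI equation is used as a weight in a sum of logarithms of marginal densities. The assumed linear relation among imsets then says that a certain sum vanishes, and this sum has one positive term for each configuration at which the equation fails. No external result is needed.

The note is organized as follows. Section 2 fixes the notation and proves the only lemma. Section 3 treats strictly positive densities. Section 4 treats densities that may have zeros and compares the argument with earlier work. Section 5 follows the proof through an example with six variables, and the Conclusions give a summary.

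## 2. Preliminaries

Let $N$ be a finite set of variables and $\mathcal P(S)$ the power set of $S\subseteq N$. Unions of disjoint sets are written by juxtaposition. A *triplet* $\langle A,B\,|\,C\rangle$ consists of three pairwise disjoint subsets of $N$, any of which may be empty.

### 2.1. Distributions and conditional independence

All distributions are defined on a product $\mathcal X=\prod_{i\in N}\mathcal X_i$ of non-empty finite sets. For $S\subseteq N$, put $\mathcal X_S=\prod_{i\in S}\mathcal X_i$ and let $x_S$ be the restriction of a configuration $x$ to $S$. We call $x\in\mathcal X$ an *extension* of $y\in\mathcal X_S$ if $x_S=y$.

Let $P$ be a distribution with density $p$. If a configuration $x$ specifies at least the variables in $S$, then $p(S;x)$ denotes the marginal probability of $x_S$. Clearly, $p(S;x)\ge p(T;x)$ for $S\subseteq T$.

**Definition 1.** *The statement $A\perp\!\!\!\perp B\,|\,C\ [P]$ means that*

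$$p(ABC;x)\cdot p(C;x)=p(AC;x)\cdot p(BC;x)\qquad\text{for all }x\in\mathcal X. \tag{1}$$

From now on, we fix triplets $\langle A,B\,|\,C\rangle$ and $\langle A_i,B_i\,|\,C_i\rangle$, $i=1,\dots,I$, and study the implication

$$\{A_i\perp\!\!\!\perp B_i\,|\,C_i\ [P]\}_{i=1}^I\quad\Rightarrow\quad A\perp\!\!\!\perp B\,|\,C\ [P]. \tag{2}$$

### 2.2. Imsets

We equip $\mathbb R^{\mathcal P(N)}$ with the scalar product $\langle m,\mathsf v\rangle=\sum_{S\subseteq N}m(S)\,\mathsf v(S)$ and denote its standard basis by $\{\delta_S\}_{S\subseteq N}$. For $\mathcal L\subseteq\mathcal P(N)$, let $L_{\mathcal L}$ be the span of $\{\delta_S:S\in\mathcal L\}$. A set function that vanishes on $\mathcal L$ is thus orthogonal to $L_{\mathcal L}$. The vector $[\mathsf v]^+$ has components $\max\{\mathsf v(S),0\}$.

Integer vectors in $\mathbb R^{\mathcal P(N)}$ are called *imsets*. Those associated with (2) are

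$$
\begin{aligned}
\mathsf u&=\delta_{ABC}-\delta_{AC}-\delta_{BC}+\delta_C,\\
\mathsf u_i&=\delta_{A_iB_iC_i}-\delta_{A_iC_i}-\delta_{B_iC_i}+\delta_{C_i},\\
\mathsf u_i^\dagger&=\delta_{A_iB_iC_i}-\delta_{A_iC_i}-\delta_{B_iC_i}.
\end{aligned}
$$

### 2.3. Configurations at which independence fails

Given $P$, define for $y\in\mathcal X_{ABC}$

$$s(y)=p(ABC;y)\cdot p(C;y),\qquad t(y)=p(AC;y)\cdot p(BC;y),$$

and put $Y=\{y\in\mathcal X_{ABC}:s(y)\ne t(y)\}$. The conclusion of (2) says that $Y$ is empty.

When summed over $y_A$ with $y_{BC}$ fixed, both $s$ and $t$ give $p(BC;y)\cdot p(C;y)$. The same holds with $A$ and $B$ exchanged, so

$$\sum_{y_A}\bigl(s(y)-t(y)\bigr)=0,\qquad \sum_{y_B}\bigl(s(y)-t(y)\bigr)=0. \tag{3}$$

These sums do not change if they are restricted to $y\in Y$.

**Lemma 1.** *Let $P$ satisfy the antecedents of (2). Let $\mathcal L\subseteq\mathcal P(N)$ contain $AC$, $BC$ and $C$, and let $\delta_{ABC}+\sum_{i=1}^I\lambda_i\mathsf u_i\in L_{\mathcal L}$ for some real numbers $\lambda_i$. Suppose that extensions $\tilde y\in\mathcal X$ of the configurations $y\in Y$ can be chosen so that*

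(a) *$p(\tilde y)>0$ for every $y\in Y$;*

(b) *for each $S\in\mathcal L$, the map $y\mapsto\tilde y_S$ on $Y$ is a function of $y_{AC}$ or a function of $y_{BC}$.*

*Then $A\perp\!\!\!\perp B\,|\,C\ [P]$.*

*Proof.* By (a), all the numbers $p(S;\tilde y)$ are positive, so we can put

$$m(S)=\sum_{y\in Y}\bigl(s(y)-t(y)\bigr)\cdot\log p(S;\tilde y)\qquad\text{for }S\subseteq N.$$

Taking logarithms in (1) for the $i$-th antecedent, at each $\tilde y$, gives $\langle m,\mathsf u_i\rangle=0$. For $S\in\mathcal L$, group the terms of $m(S)$ by $y_{AC}$ or by $y_{BC}$, according to (b). The logarithm is constant in each group, so $m(S)=0$ by (3). Since $\mathsf u-\delta_{ABC}\in L_{\mathcal L}$, we have $\mathsf u+\sum_i\lambda_i\mathsf u_i\in L_{\mathcal L}$, and therefore

$$0=\Bigl\langle m,\ \mathsf u+\sum_{i=1}^I\lambda_i\mathsf u_i\Bigr\rangle=\langle m,\mathsf u\rangle=\sum_{y\in Y}\bigl(s(y)-t(y)\bigr)\bigl(\log s(y)-\log t(y)\bigr). \tag{4}$$

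The logarithm is strictly increasing, so every term of the last sum is positive. Hence $Y$ is empty. $\square$

## 3. The case of strictly positive densities

The following is Theorem 1 of [11].

**Theorem 1.** *Put $D=N\setminus ABC$ and suppose that*

$$\delta_{ABC}+\sum_{i=1}^I\lambda_i\mathsf u_i\in L_{\mathcal P(ACD)\cup\mathcal P(BCD)} \tag{5}$$

*for some real numbers $\lambda_i$. Then (2) is valid for every distribution on $\mathcal X$ whose density is strictly positive.*

*Proof.* Fix $w\in\mathcal X_D$ and extend every $y\in Y$ by $\tilde y_D=w$. Positivity gives (a). As $w$ is constant, (b) holds for $\mathcal L=\mathcal P(ACD)\cup\mathcal P(BCD)$. Now apply Lemma 1. $\square$

**Example 1.** Let $N=\{a,b,c\}$, let $p$ be strictly positive, and consider the implication from [11, Example 2]:

$$a\perp\!\!\!\perp b\,|\,c,\quad a\perp\!\!\!\perp c\,|\,b\quad\Rightarrow\quad a\perp\!\!\!\perp c\,|\,\emptyset.$$

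By (3), the function $m$ vanishes on all sets other than $ac$ and $abc$. The first antecedent gives $m(ac)=m(abc)$ and the second gives $m(abc)=0$. Thus $\langle m,\mathsf u\rangle=m(ac)=0$, which is (4).

## 4. The case of densities that may have zeros

The following is Theorem 2 of [11]. The sets $A,B,A_i,B_i$ are assumed to be non-empty there, but we do not need this.

**Theorem 2.** *Put $\mathcal L=\mathcal P(AC)\cup\mathcal P(BC)$ and suppose that*

$$\delta_{ABC}+\sum_{i=1}^I\lambda_i\mathsf u_i\in L_{\mathcal L} \tag{6}$$

*for some real numbers $\lambda_i$, and that*

$$\Bigl[\delta_{ABC}-\sum_{i=1}^I\zeta_i\mathsf u_i^\dagger\Bigr]^+\in L_{\mathcal L} \tag{7}$$

*for some real numbers $\zeta_i\ge0$. Then (2) is valid for every distribution on $\mathcal X$.*

*Proof.* Let $P$ satisfy the antecedents and let $y\in Y$. Both $p(AC;y)$ and $p(BC;y)$ are positive, since otherwise $s(y)=t(y)=0$. Take any extension $x$ of $y$ and put, for $S\subseteq N$,

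$$z(S)=\begin{cases}1&\text{if }p(S;x)=0,\\0&\text{if }p(S;x)>0.\end{cases}$$

Then $z$ is non-negative and vanishes on $\mathcal L$. By (1), if $p(A_iB_iC_i;x)$ is zero, then so is $p(A_iC_i;x)$ or $p(B_iC_i;x)$. In other words, $\langle z,\mathsf u_i^\dagger\rangle\le0$. Writing $\mathsf v$ for the vector inside the brackets in (7), we obtain

$$z(ABC)\le\langle z,\mathsf v\rangle\le\langle z,[\mathsf v]^+\rangle=0. \tag{8}$$

Hence $p(ABC;y)>0$, so $y$ has an extension $\tilde y$ with $p(\tilde y)>0$. This gives (a). Condition (b) holds because $\tilde y_S=y_S$ for $S\in\mathcal L$. By (6), Lemma 1 applies. $\square$

**Remark 1.** Lemma 1 shows why $D$ occurs in (5) but not in (6). If $p$ has zeros, the choice of $\tilde y_D$ may have to depend on all of $y$, and then (b) can fail for sets that meet $D$.

### 4.1. Relation to earlier arguments

The proof in [11] has four parts:

1. A factorization criterion for CI is proved by computing four marginals (Lemma 1 there).
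2. The imset relation is expanded in the basis $\{\delta_S\}$ and turned into a formula for $p(ABC;x)$ as a product of real powers of marginals. This is done once for each theorem.
3. For Theorem 2, a descent through smaller and smaller sets, guided by the signs of the coefficients in (7), shows that $p(ABC;x)=0$ forces $p(AC;x)\cdot p(BC;x)=0$.
4. The powers are collected into two factors, defined by cases when zeros occur, and the factorization criterion is applied.

Here, Lemma 1 takes the place of parts 1, 2 and 4 for both theorems, and no factorization is constructed. The inequality (8) takes the place of the descent in part 3. We have kept three ideas from [11]: fixing a configuration on $D$, passing to an extension of positive probability, and using (7) to obtain the assertion in part 3.

The general devices behind our argument are also known. Taking scalar products of imsets with a set function is the basis of Studený's method [9], where that function is the multiinformation. The last sum in (4) has the form of the symmetric divergence of Jeffreys [5]. Its positivity is a standard way to prove that a distribution in a log-linear model is determined by its sufficient marginals, a result that goes back to Birch [1]; see also Haberman [4]. Indicator vectors of supports are used together with linear relations by Geiger et al. [3], with configurations in place of subsets of $N$. The contribution of this note is the use of the particular functions $m$ and $z$ to prove the two criteria.

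## 5. An example with six variables

Let $N=\{a,b,c,d,e,f\}$. To illustrate the proof of Theorem 2, we follow it for the implication found by computer in [11, Section 5]:

$$
\begin{array}{c}
c\perp\!\!\!\perp d\,|\,abef,\quad a\perp\!\!\!\perp f\,|\,bde,\quad b\perp\!\!\!\perp e\,|\,acf,\\
e\perp\!\!\!\perp f\,|\,ac,\quad e\perp\!\!\!\perp f\,|\,bd,\quad e\perp\!\!\!\perp f\,|\,ab
\end{array}
\quad\Rightarrow\quad e\perp\!\!\!\perp f\,|\,abcd.
$$

The class $\mathcal L$ consists of the sets that omit $e$ or $f$. For $y\in Y$, the function $z$ vanishes on these sets, and the first five antecedents give

$$z(N)\le z(abcef)+z(abdef)\le z(acef)+z(bdef)\le0.$$

So $p(y)>0$, and $m$ is defined with $\tilde y=y$. It also vanishes on $\mathcal L$, and the six antecedents give

$$
\begin{aligned}
\langle m,\mathsf u\rangle=m(N)&=m(abcef)+m(abdef)-m(abef)\\
&=m(acef)+m(bdef)-m(abef)=0.
\end{aligned}
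$$

As in (4), it follows that $Y$ is empty.

## Conclusions

For finite sample spaces, both criteria of [11] follow from the identity (4). The two proofs differ only in how they obtain extensions of positive probability. For a strictly positive density, any fixed configuration of the remaining variables will do. For a density with zeros, the additional assumption (7) provides the extensions through the inequality (8).
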